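# Overcorrection in Machine Unlearning: A Counterexample and a Short Proof via Time Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) state a three-stage theorem for gradient-ascent unlearning in a two-layer ReLU convolutional network. It asserts that the KL divergence to the retrained model becomes small, stays small for a period set by the signal strength, and then converges to a positive constant. We show that this theorem is false as stated. Gaussian noise patches overlap slightly, and the overlap reactivates filters of the wrong class. When the noise patches are orthogonalized, the entire conclusion holds under the original parameter conditions, and we give a short, self-contained proof by time reversal. For Gaussian noise, and a training loss that is not too small, we prove the claimed limit and a per-example version of the first two stages.

## 1 Introduction

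Gradient ascent (GA) tries to remove training examples from a model by raising their loss. Run for too long, it carries the model past the one that retraining would produce. Anonymous (2027), hereafter *the source paper*, calls this overcorrection and quantifies it in its Theorem 3.2. Its argument imports the training analysis of Kou et al. (2023) and adds several inductions on gradient balance and coefficient ratios. We know of no other proof. This leads to the question:

*Does the three-stage theorem have a short proof from first principles?*

**The theorem as stated has no proof, because its first assertion is false.** We refute it and prove two corrected forms.

### 1.1 Main contributions

**Theorem 1.1 (Informal).** *With orthogonal noise, all three stages occur at the claimed times. With Gaussian noise and a moderate training loss, each forgotten example passes through the three stages, and the KL divergence has the claimed limit. However, the divergence can exceed an absolute constant long before the claimed second stage ends.*

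Two mechanisms account for these results.

- **Time reversal.** With orthogonal noise, descent and ascent are Euler schemes for one differential equation, run in opposite directions. One error estimate analyzes training and shows that all margins return to zero together.
- **Reactivation.** Descent suppresses a wrong-class filter that fires on a noise patch, whereas ascent amplifies it. A small perturbation that switches such a filter on therefore has a large effect.

## 2 Problem Setup

**Notation.** Constants in $O,\Omega,\Theta,\asymp$ are absolute unless stated otherwise. We write $n=n_f$ and $N=n_f+n_r$, and identify datasets with their index sets. The target loss $\epsilon$ and the failure probability $\delta$ lie in $(0,1/2]$.

**Data model.** Fix orthogonal signals $\mu_f,\mu_r\in\mathbb R^d$. The training set $S$ is the union of a forgetting set $S_f$ of size $n_f$ and a retain set $S_r$ of size $n_r$.

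**Definition 2.1.** *Example $i$ has a uniform label $y_i\in\{\pm1\}$ and two patches $y_i\mu_i$ and $\xi_i$. Here $\mu_i=\mu_f$ on $S_f$ and $\mu_i=\mu_r$ on $S_r$.*

1. *With **Gaussian noise**, the model of the source paper, $\xi_i\sim\mathcal N(0,\sigma_p^2I)$. All labels and noise vectors are independent.*
2. *With **orthogonal noise**, we additionally apply Gram–Schmidt, without normalization, to $\mu_f,\mu_r,\xi_1,\dots,\xi_N$.*

**Neural network.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, let
$$f(W,x_i)=\frac1m\sum_{j=\pm1}\sum_{s=1}^m j\,\big[\sigma(\langle w_{j,s},y_i\mu_i\rangle)+\sigma(\langle w_{j,s},\xi_i\rangle)\big].$$
The margin is $z_i=y_if(W,x_i)$ and the loss is $\ell(z)=\log(1+e^{-z})$. Put $g(z)=-\ell'(z)=1/(1+e^z)$ and $g_i=g(z_i)$.

**GA-based unlearning.** The weights $w^0_{j,s}$ have independent $\mathcal N(0,\sigma_0^2)$ entries. The initial model is obtained from them by gradient descent on the average loss over $S$. Descent stops at the first iteration $T$ at which this loss is at most $\epsilon$. The retrained model $f^r$, with margins $z_i^r$, is obtained in the same way from $S_r$.

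The unlearned model $f^{u,t}$ results from $t$ ascent steps on the average loss over $S_f$, starting at the initial model. All three procedures use learning rate $\eta$.

**KL divergence.** Let $D(z,z')$ be the KL divergence between the Bernoulli laws with logits $z$ and $z'$. Then
$$\mathrm D_{\rm KL}(f^{u,t}\|f^r)=\frac1n\sum_{i\in S_f}D(z_i^{u,t},z_i^r).$$

## 3 Main Results

We use the hypotheses of the source paper.

**Condition 3.1.** *For a sufficiently large constant $C$ and each $\ast\in\{f,r\}$:*

1. $d\ge C\max\{n_\ast\sigma_p^{-2}\|\mu_\ast\|^2\log T^*,\ n_\ast^2\log(n_\ast m/\delta)(\log T^*)^2\}$.
2. $n_\ast\ge C\log(m/\delta)$ *and* $m\ge C\log(n_\ast/\delta)$.
3. $\|\mu_\ast\|^2\ge C\sigma_p^2\log(\max\{n_f,n_r\}/\delta)$.
4. $\eta\le C^{-1}\min\{n_\ast^2m\sqrt{\log(n_\ast/\delta)}/(\sigma_p^2d^{3/2}),\ n_\ast/(\sigma_p^2d)\}$.
5. $\sigma_0\le C^{-1}\min\{\sqrt{n_\ast}/(\sigma_pd),\ 1/(\|\mu_\ast\|\sqrt{\log(m/\delta)})\}$.

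Here $T^*$ is a polynomial upper bound on the training time, as in Kou et al. (2023). Our proofs use only $T^*\ge1/\epsilon$.

**Claim 3.2 (Theorem 3.2 of the source paper).** *Assume Gaussian noise, Condition 3.1, and $n_\ast\|\mu_\ast\|^4\ge C_1\sigma_p^4d$ for both tasks, where $C_1$ is an absolute constant. With probability at least $1-\delta$ there are*
$$t_1=\Theta\Big(\frac{n_fm}{\eta\sigma_p^2d\epsilon}\Big),\qquad t_2=t_1+\Theta\Big(\frac{m}{C\eta\|\mu_f\|^2}\Big)$$
*such that:*

1. $\mathrm D_{\rm KL}(f^{u,t}\|f^r)\le 1/(2C^2)$ *for* $t_1\le t\le t_2$.
2. $\mathrm D_{\rm KL}(f^{u,t}\|f^r)\to\frac1n\sum_{i\in S_f}\log(1+e^{z_i^r})$ *as* $t\to\infty$.

**Theorem 3.3.** *With orthogonal noise, Condition 3.1 alone implies the whole conclusion of Claim 3.2.*

For the Gaussian results, let $K_0$ be a large absolute constant and define
$$\lambda=\frac{\eta\sigma_p^2d}{nm},\qquad \kappa_\ast=\frac{n_\ast\|\mu_\ast\|^2}{\sigma_p^2d},\qquad \kappa=\max\{\kappa_f,\kappa_r\},$$
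$$\theta=K_0N\sqrt{\frac{\log(Nm/\delta)}d},\qquad \omega=\theta+\kappa+\frac{\sigma_p\sqrt{\log(N/\delta)}}{\|\mu_f\|}.$$
In this notation the claimed times are $t_1\asymp1/(\lambda\epsilon)$ and $t_2-t_1\asymp1/(C\lambda\kappa_f)$.

**Theorem 3.4.** *Assume Gaussian noise, Condition 3.1, and $\omega\le c_1\epsilon$ for a small absolute constant $c_1$. With probability at least $1-\delta$:*

1. *Each $i\in S_f$ has an iteration $t_{1,i}=\Theta(1/(\lambda\epsilon))$ such that $D(z_i^{u,t},z_i^r)\le1/(2C^2)$ for $0\le t-t_{1,i}\le1/(5C\lambda)$.*
2. *Part 2 of Claim 3.2 holds.*

Condition 3.1 gives $\omega=O(C^{-1/2})$. The extra hypothesis is therefore automatic when $C$ exceeds a large multiple of $\epsilon^{-2}$.

**Theorem 3.5.** *There are absolute constants $K,c_0>0$ with the following property. Assume the hypotheses of Theorem 3.4 and $\phi:=n\|\mu_f\|/(\sigma_pd)\ge K\theta^2$. With probability at least $1-2\delta$,*
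$$\mathrm D_{\rm KL}(f^{u,t}\|f^r)\ge c_0\quad\text{for all }t\ge t_3,\qquad\text{where } t_3=O\Big(\frac1\lambda\Big(m+\frac{\theta}{\epsilon\phi}\Big)\Big).$$

**Corollary 3.6.** *Part 1 of Claim 3.2 is false for every sufficiently large $C$.*

*Proof.* Fix $C$ with $1/(2C^2)<c_0$. Fix $\delta=1/10$, any $\epsilon$, and any $n_f,n_r,m$ satisfying item 2 of Condition 3.1. Take
$$\sigma_p=1,\qquad\|\mu_f\|=\|\mu_r\|=d^{1/3},\qquad\eta=\sigma_0=d^{-2}.\tag{3.1}$$
As $d\to\infty$ with the other parameters fixed, we have $\log T^*=O(\log d)$, $\theta\asymp d^{-1/2}$, $\omega\asymp\kappa_f\asymp d^{-1/3}$ and $\phi\asymp d^{-2/3}$. So all hypotheses of Claim 3.2 and Theorem 3.5 hold for large $d$.

The claim requires $\lambda t_2=\Omega(d^{1/3})$, whereas $\lambda t_3=O(d^{1/6})$. Hence, with probability at least $0.8$, the divergence at $t_2$ is at least $c_0$. ∎

The example also works with $\epsilon=1/\mathrm{polylog}(d)$, so logarithmic slack in the training time does not rescue the claim. If zero initialization is admitted, shortening the second stage does not rescue it either.

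**Proposition 3.7.** *Use Gaussian noise and (3.1), but with $\sigma_0=0$. Let $\delta=1/10$, $m=n_f=n$ and $n_r=n^3$. Choose $\epsilon$ small, then $n$ large, then $d$ large. With probability at least $0.8$, $\inf_t\mathrm D_{\rm KL}(f^{u,t}\|f^r)$ is at least a positive absolute constant.*

## 4 Proof Roadmap

Dividing the data by $\sigma_p$, and multiplying the weights by $\sigma_p$ and $\eta$ by $\sigma_p^2$, reduces everything to $\sigma_p=1$. We assume this from now on. Complete proofs are in Appendices C–F.

### 4.1 Signal-noise decomposition

Every update has the form
$$\Delta w_{j,s}=\frac\varsigma d\sum_{k\in I}jy_kg_k\big[\sigma'(\langle w_{j,s},y_k\mu_k\rangle)\,y_k\mu_k+\sigma'(\langle w_{j,s},\xi_k\rangle)\,\xi_k\big].\tag{4.1}$$
The pair $(I,\varsigma)$ is $(S,h)$ in training, where $h=\lambda n/N$. It is $(S_r,\lambda n/n_r)$ in retraining and $(S_f,-\lambda)$ in unlearning. We say that a step lasts *time* $|\varsigma|$, and *speed* means change per unit time.

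We track the preactivations
$$a_{s,i}=\langle w_{y_i,s},\xi_i\rangle,\qquad b_{s,i}=\langle w_{-y_i,s},\xi_i\rangle,\qquad\gamma_{j,s}=\langle w_{j,s},j\mu_f\rangle,$$
and call one *active* when it is nonnegative. For $i\in S_f$,
$$z_i=\frac1m\sum_s\big[\sigma(a_{s,i})-\sigma(b_{s,i})+\sigma(\gamma_{y_i,s})-\sigma(-\gamma_{-y_i,s})\big].\tag{4.2}$$

**Lemma 4.1.** *Let $\nu_i=\|\xi_i\|^2/d$. On the event of Lemma C.1, for $i\in I$,*
$$\Delta a_{s,i}=\varsigma\big(\nu_ig_i\mathbb 1[a_{s,i}\ge0]+\mathrm{err}\big),\qquad\Delta b_{s,i}=-\varsigma\big(\nu_ig_i\mathbb 1[b_{s,i}\ge0]+\mathrm{err}\big),$$
$$\Delta\gamma_{j,s}=\varsigma\Big(\frac{\kappa_f}n\sum_{k\in I\cap S_f}g_k\mathbb 1[jy_k\gamma_{j,s}\ge0]+\mathrm{err}'\Big).$$
*With orthogonal noise all errors vanish. With Gaussian noise, $|\mathrm{err}|\le\theta|I|/N$ and $\mathrm{err}'=O(\theta/C)$. During ascent also $\mathrm{err}'=O(\kappa_f\omega)$.*

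The last indicator always equals one on an entire label class. The retained task obeys the analogous formulas with $\mu_r$.

### 4.2 A three-stage analysis by time reversal

Define $\Phi(z)=2+z+e^z$. Then $\Phi(0)=3$ and $\Phi'=1/g$. For $z\ge-2$ we have $\ell(z)\asymp g(z)\asymp1/\Phi(z)$.

**First stage.** With orthogonal noise, the activation pattern freezes early in training. The following lemma then covers descent and ascent together.

**Lemma 4.2.** *Let $M=\mathrm{diag}(p_i)+\kappa J$, where $p_i\in[1/3,2]$ and $J$ is entrywise nonnegative with row sums at most $1$. Let $0=\tau_0,\tau_1,\dots$ lie in $[0,\bar\tau]$, first increasing and then decreasing, with steps of size at most $\lambda$. Suppose*
$$z^{t+1}=z^t+(\tau_{t+1}-\tau_t)Mg(z^t),\qquad\|z^0\|_\infty\le1/10.$$
*Put $H=\log(3+\bar\tau)$. If $(\kappa+\lambda)H$ is below a small absolute constant, then for all $t$ and $i$,*
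$$\tau_t/3-O(\lambda H)\le\Phi(z_i^t)-\Phi(z_i^0)\le3\tau_t+O(\lambda H).$$

Thus all margins return to near zero when the signed clock $\tau_t$ does.

**Second and third stages.** After this return, only the signal terms in (4.2) change appreciably. They fall at speed $\Theta(\kappa_f)$, which gives both the length of the second stage and the limit.

### 4.3 Reactivation under Gaussian noise

The proofs of Proposition G.11 and Lemma G.22 in the source paper treat the $b_{s,i}$ as remaining inactive during ascent. With Gaussian noise, however, a filter that moves along $\mu_f$ also moves along the noise patches. The next lemma lets us show that it activates a constant fraction of them.

**Lemma 4.3.** *There is an absolute $c_2>0$ such that the following holds for large $p$. Fix $u,u'\in\mathbb R^d$, and let $\zeta_1,\dots,\zeta_p$ be independent standard Gaussian vectors. With probability at least $1-e^{-c_2p}$, for every $B\subset[p]$ with $|B|\le c_2p$ and every nonzero*
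$$v\in\mathrm{span}(u,\zeta_k:k\in B)\quad\text{with}\quad\langle v,u'\rangle\ge-\tfrac12\|v\|\|u'\|,$$
*some $i\notin B$ satisfies $\langle v,\zeta_i\rangle\ge\|v\|$ and $\langle u',\zeta_i\rangle\ge0$.*

## 5 Conclusion

With orthogonal noise, the three-stage theorem follows from the reversibility of one differential equation. With Gaussian noise, overcorrection still occurs, but the claimed second stage fails because wrong-class filters reactivate.

## References

Anonymous. Understanding and mitigating the overcorrection in machine unlearning via feature learning. Under review at ICLR, 2027.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939, 2022.

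Y. Cao, Z. Chen, M. Belkin, and Q. Gu. Benign overfitting in two-layer convolutional neural networks. In *NeurIPS*, 2022.

P. Dolgova, A. Sanyal, and S. U. Stich. Do unlearning algorithms learn the right features? arXiv:2611.06681, 2026.

Y. Kou, Z. Chen, Y. Chen, and Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. In *ICML*, 2023.

I. Mavrothalassitis, P. Puigdemont, N. I. Levi, and V. Cevher. Ascent fails to forget. In *NeurIPS*, 2025.

O. Melamed, G. Yehudai, and G. Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844, 2025.

X. Meng, D. Zou, and Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975, 2023.

A. Thudi, G. Deza, V. Chandrasekaran, and N. Papernot. Unrolling SGD: Understanding factors influencing machine unlearning. In *EuroS&P*, 2022.

# Appendix

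## A Limitations

Theorem 3.3 changes the noise distribution. Theorem 3.4 keeps the distribution, but restricts $\epsilon$ and gives a shorter window that depends on the example. We do not decide whether Part 2 of Claim 3.2 holds without the restriction on $\epsilon$. Proposition 3.7 is proved only for $\sigma_0=0$, whereas Theorem 3.5 covers every admissible $\sigma_0$ and $\eta$.

## B Additional Related Works

**Machine unlearning.** Viewing ascent as undoing descent is standard (Thudi et al., 2022). Melamed et al. (2025) analyze one ascent step on nearly orthogonal data. Dolgova et al. (2026) study ascent in a quadratic network. Closest to our negative results, Mavrothalassitis et al. (2025) show that correlations between forgotten and retained data can defeat ascent-based methods. Here the examples are independent, and their chance overlaps suffice.

**Feature learning theory.** The signal-noise expansion is due to Cao et al. (2022). The concentration event below, and the observation that initially active correct-class filters stay active in training, follow Kou et al. (2023). Boursier et al. (2022) exploit frozen activations for orthogonal inputs.

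The function $z+e^z$ arises in the source paper's scalar differential equation. Comparison with an idealized logistic recursion is used by Meng et al. (2023). Lemma 4.2 is the textbook error analysis of Euler's method in the coordinates $\Phi$. The first two parts of Lemma C.2 repeat calculations from the source paper.

## C Preliminary Lemmas

Put $\Lambda=\log(1/\epsilon)$ and $\beta=C^{-3/2}$. Condition 3.1 gives $m,n_f,n_r\ge C$, $N\ge C\log C$, and
$$\kappa\Lambda\le\frac1C,\qquad\theta\Lambda=O(C^{-1/2}),\qquad|\varsigma|\le\frac\theta C=O\Big(\frac\beta\Lambda\Big),\qquad\frac{\|\mu_\ast\|}{\sqrt d}=O\Big(\frac1C\Big).\tag{C.1}$$

**Lemma C.1.** *In either noise model, with probability at least $1-\delta/2$:*

1. *Each label occupies at least a quarter of $S_f$ and of $S_r$.*
2. *$|\nu_i-1|\le\theta/N$ and $|\langle\xi_i,\xi_k\rangle|\le\theta d/(2N)$ for $i\ne k$. Also $|\langle\xi_i,\mu_\ast\rangle|=O(\|\mu_\ast\|\sqrt{\log(N/\delta)})$, which is at most $\theta d/(2N)$.*
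3. *$|\langle w^0_{j,s},\xi_i\rangle|\le\theta/C$ and $|\langle w^0_{j,s},\mu_\ast\rangle|\le\beta\kappa_\ast$.*
4. *Each set $A_i=\{s:\langle w^0_{y_i,s},\xi_i\rangle\ge0\}$ has at least $0.4m$ elements.*

*Proof.* Items 1 and 4 follow from Hoeffding's inequality, and item 2 from Gaussian and chi-square tail bounds, each with a union bound. After Gram–Schmidt, $\|\xi_i\|^2$ is chi-square with $d-i-1$ degrees of freedom. Since $N\le\sqrt d$, the norm bound still holds.

For item 3, Gaussian tails bound the two quantities by $O(\sigma_0\sqrt{d\log(Nm/\delta)})$ and $O(\sigma_0\|\mu_\ast\|\sqrt{\log(m/\delta)})$. Now use $\sigma_0\le\sqrt{n_\ast}/(Cd)$, $\log(m/\delta)\le n_\ast/C$ and $\|\mu_\ast\|^2\ge C$. ∎

We work on this event from now on.

*Proof of Lemma 4.1.* Take inner products of (4.1) with $\xi_i$ and with $j\mu_f$. In the first case there are at most $2|I|$ cross terms, each at most $\theta/(2N)$. In the second case the cross terms total $O(|I|\|\mu_f\|\sqrt{\log(N/\delta)}/d)$, which gives both bounds on $\mathrm{err}'$. ∎

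**Lemma C.2.** *We have $D(z,z')\le(z-z')^2/8$, and $D(z,z')\to\log(1+e^{z'})$ as $z\to-\infty$. If $|z|\ge1$ and $|z'|\le1/2$, then $D(z,z')\ge1/50$.*

*Proof.* With $\psi(z)=\log(1+e^z)$,
$$D(z,z')=\psi(z')-\psi(z)-\psi'(z)(z'-z).$$
This gives the limit, and the upper bound follows from $\psi''\le1/4$. In the last case, Pinsker's inequality gives $D\ge2(\psi'(1)-\psi'(1/2))^2>1/50$. ∎

## D Three-stage Analysis with Orthogonal Noise

*Proof of Lemma 4.2.* In the coordinates $E_i=\Phi(z_i)$, the equation $\dot z=Mg(z)$ reads
$$\dot E_i=V_i(E):=p_i+\kappa\sum_kJ_{ik}\,g_k/g_i.$$
Let $Q_\tau$ be the box in which every $E_i/(3+\tau)$ lies in $[1/4,4]$. On $Q_\tau$ we have $z_i\ge-2$ and $g_i\asymp1/(3+\tau)$, so $V_i\in[1/3,3]$. Moreover,
$$\frac{dg_i}{dE_i}=-g_i^2(1-g_i),\qquad\frac{d(1/g_i)}{dE_i}=1-g_i.$$
Hence $V$ is $O(\kappa/(3+\tau))$-Lipschitz on $Q_\tau$ in the maximum norm.

Let $E(\tau)$ be the solution starting at $\Phi(z^0)$. While it lies in $Q_\tau$,
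$$\tau/3\le E_i(\tau)-E_i(0)\le3\tau.$$
These bounds keep it at distance at least $1/4$ from the boundary of $Q_\tau$, so they hold for all $\tau\ge0$.

Set $\varsigma_t=\tau_{t+1}-\tau_t$ and $e_t=\|\Phi(z^t)-E(\tau_t)\|_\infty$. While $e_t\le1/4$, Taylor's formula and $\Phi''\le1/g$ give
$$\Phi(z^{t+1})-\Phi(z^t)=\varsigma_tV(\Phi(z^t))+O\big(\varsigma_t^2/(3+\tau_t)\big).$$
The exact solution satisfies the same expansion, because $\ddot E=O(\kappa/(3+\tau))$. Therefore
$$e_{t+1}\le e_t+O(\kappa e_t+\lambda)\,\frac{|\varsigma_t|}{3+\tau_t}.$$
The clock changes direction at most once, so $\sum_t|\varsigma_t|/(3+\tau_t)=O(H)$. Thus
$$e_{t+1}\le O(\kappa H)\max_{k\le t}e_k+O(\lambda H).$$
Since $\kappa H$ and $\lambda H$ are small, induction gives $e_t=O(\lambda H)\le1/4$ for all $t$. ∎

We now prove Theorem 3.3. All errors in Lemma 4.1 vanish, so an inactive noise preactivation never moves. Retraining changes no preactivation on $S_f$, so $z_i^r=O(\beta)$.

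### D.1 Initial model

All preactivations start at $O(\beta)$ and have bounded speed. So during an initial period of length $O(\beta)$, every $g_i\ge1/3$. In this period each active $b_{s,i}$ falls at speed at least $1/4$. Each $\gamma_{j,s}$ starts at or above $-\beta\kappa_f$ and rises at speed at least $\kappa_f/12$.

Hence after time $O(\beta)$ we have
$$b_{s,i}<0,\qquad\gamma_{j,s}>0,\qquad a_{s,i}\ge0\iff s\in A_i,\tag{D.1}$$
and likewise for the retained task. Descent preserves this pattern. Start the signed clock $\tau$ at this moment, and call the current margins $z^0=O(\beta)$.

Under (D.1), the margins on $S_f$ obey $\Delta z=\varsigma Mg(z)$, where
$$M_{ik}=p_i\mathbb 1[i=k]+\frac{\kappa_f}n\mathbb 1[y_i=y_k],\qquad p_i=\frac{\nu_i|A_i|}m\in[1/3,2].$$
The margins on $S_r$ obey the analogous recursion. Apply Lemma 4.2 to both, with $\bar\tau$ a large constant multiple of $1/\epsilon$. By (C.1), its hypothesis holds and $\lambda H=O(\beta)$.

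Every loss is therefore $\asymp1/(3+\tau)$, so training stops at a clock value $\tau_{\rm end}$ with $3+\tau_{\rm end}\asymp1/\epsilon$. Also $\tau_{\rm end}=\Omega(1)$, since margins have bounded speed and $\epsilon\le1/2<\ell(0)$. Hence $\tau_{\rm end}\asymp1/\epsilon$.

### D.2 First stage

Continue the recursion on $S_f$ with steps $-\lambda$. Let $t_1$ be the last iteration at which $\tau=\tau_{\rm end}-\lambda t\ge K_1\beta$, where $K_1$ is a large constant. Then $t_1\asymp1/(\lambda\epsilon)$. We check that this recursion is the actual ascent trajectory.

For $t\le t_1$, Lemma 4.2 gives $\Phi(z_i)-\Phi(z_i^0)\in[\tau/4,4\tau]$. Hence $z_i-z_i^0\asymp\log(1+\tau)$ for every $i$.

Let $R=\sum\varsigma g(z)$, summed over all steps since the clock started, so that $z-z^0=MR$. Since $p_i-\kappa\ge1/4$, we have $\|R\|_\infty\le4\|z-z^0\|_\infty$. Consequently
$$p_iR_i\ge z_i-z_i^0-\kappa\|R\|_\infty>0.$$

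As long as (D.1) has held at all earlier steps, the displacement of $a_{s,i}$ since clock zero is $\nu_iR_i$ for $s\in A_i$. That of $\gamma_{j,s}$ is $\frac{\kappa_f}n\sum_{y_k=j}R_k$. Both are positive, so (D.1) persists through $t_1$ by induction.

At $t_1$ we have $\tau=O(\beta)$ and hence $R=O(\beta)$. Every preactivation on $S_f$ is then $O(\beta)$.

### D.3 Second stage

After $t_1$, the $b_{s,i}$ stay negative and the $a_{s,i}$ do not increase. Each $\gamma_{j,s}$ decreases, by at most $\lambda\kappa_f$ per step. By (4.2),
$$|z_i-z_i^r|\le O(\beta)+\lambda\kappa_f(t-t_1)\le2/C$$
for $t_1\le t\le t_2:=t_1+\lfloor1/(C\lambda\kappa_f)\rfloor$. Here $1/(C\lambda\kappa_f)=m/(C\eta\|\mu_f\|^2)\ge1$. Lemma C.2 gives Part 1.

### D.4 Third stage

For all $t\ge t_1$ we have $z_i\le O(\beta)$, so $g_i\ge1/3$. Each $\gamma_{j,s}$ therefore falls by at least $\lambda\kappa_f/12$ per step. By (4.2), $z_i\to-\infty$, and Lemma C.2 gives Part 2. This proves Theorem 3.3. ∎

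## E Three-stage Analysis with Gaussian Noise

We prove Theorem 3.4. Time is now counted from the start of the current procedure. The implied constants do not depend on $c_1$, which is chosen after them.

Whenever $g_i\ge30\omega$, Lemma 4.1 shows that an active $a_{s,i}$ or $b_{s,i}$ moves in the direction of its main term, at a speed in $[g_i/2,2g_i]$. Inactive noise preactivations and all signal preactivations have speed at most $\omega$. In particular,
$$|\Delta z_i|\le5|\varsigma|g_i.\tag{E.1}$$

### E.1 Initial and retrained models

Consider descent on $S$ or on $S_r$. While all $g_i\ge30\omega$, the $a_{s,i}$ with $s\in A_i$ stay active. Thus
$$\Delta z_i\ge\varsigma(0.2g_i-3\omega)\ge\varsigma g_i/10.$$
With (E.1), this gives $\Delta\Phi(z_i)\in[\varsigma/11,6\varsigma]$. Hence $g_i\asymp1/(3+\tau)$ at time $\tau$.

Since $\omega\le c_1\epsilon$, the assumption $g_i\ge30\omega$ persists up to a large constant multiple of time $1/\epsilon$. As in D.1, descent stops at time $\Theta(1/\epsilon)$, with
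$$g_i\asymp\epsilon,\qquad\Phi(z_i)-3\asymp1/\epsilon,\qquad\sum_{\text{steps}}\varsigma g_i=O(\Lambda).\tag{E.2}$$

For a retrained filter $w^r$, (4.1), (E.2) and Lemma C.1(2) give $\|w^r-w^0\|=O(\Lambda\sqrt{N/d})$. This displacement is independent of $\xi_i$ for $i\in S_f$. Outside a further event of probability $\delta/2$, all such filters and patches therefore satisfy
$$|\langle w^r-w^0,\xi_i\rangle|=O(\Lambda\theta/\sqrt N)=O\big(1/(C\sqrt{\log C})\big).$$
Lemma 4.1 also gives $|\langle w^r-w^0,\mu_f\rangle|=O(\theta/(C\epsilon))=O(c_1/C)$. Thus
$$|z_i^r|\le1/(2C)\qquad(i\in S_f).\tag{E.3}$$

### E.2 Unlearned model

*Monotonicity.* While all $g_i$ on $S_f$ exceed a large multiple of $\omega$, Lemma 4.1 shows that:

- $\max\{a_{s,i},\lambda\theta\}$ does not increase;
- an active $b_{s,i}$ increases, and so stays active;
- each $\gamma_{j,s}$ falls at speed at least $\kappa_f\min_kg_k/8$.

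By (4.2), $z_i^{u,t'}\le z_i^{u,t}+\lambda$ for $t'\ge t$. Together with (E.2), induction shows that $g_i=\Omega(\epsilon)$ forever. So these properties hold at every iteration.

*Every margin reaches $2$ in time $O(1/\epsilon)$.* Suppose $z_i>2$ up to time $K_2/\epsilon$, for a large constant $K_2$. We first show that all $a_{s,i}$ with $s\in A_i$ stay active in this period.

Otherwise, consider the first moment at which one of them, $a_{s,i}$, is negative. Any $a_{s',i}$ that has been negative during ascent is at most $\lambda\theta$. Any other has received the same main terms as $a_{s,i}$ in ascent, and no larger ones in descent. It is therefore at most $a_{s,i}+O(K_2\theta/\epsilon)\le1$. Also $\gamma_{j,s}\le O(\omega/\epsilon)\le1$. Hence $z_i\le2$, a contradiction.

It follows that $\Delta z_i\le-\lambda g_i/10$, so $\Phi(z_i)$ falls at speed at least $1/11$ throughout the period. It starts at $O(1/\epsilon)$, so this is impossible for large $K_2$.

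*The three stages.* After time $K_2/\epsilon$, all $g_i\ge1/10$. Active $a_{s,i}$ then fall at speed at least $1/20$ from at most $O(1/\epsilon)$. The $\gamma_{j,s}$ fall at speed at least $\kappa_f/80$ from at most $O(\kappa_f/\epsilon)+O(c_1/C)$. So from some time $\tau_*=O(1/\epsilon)$ onward,
$$g_i\ge\frac1{10},\qquad z_i\le\frac1{2C}-\frac1m\sum_s\sigma(b_{s,i})\qquad(i\in S_f).\tag{E.4}$$
Moreover $\gamma_{j,s}\to-\infty$, so $z_i\to-\infty$. Lemma C.2 gives Part 2.

Let $t_{1,i}$ be the first iteration with $z_i\le z_i^r+1/C$. By (E.3) and (E.4), $\lambda t_{1,i}=O(1/\epsilon)$. By (E.1), $\Phi(z_i)$ has speed at most $6$, so (E.2) gives $\lambda t_{1,i}=\Omega(1/\epsilon)$.

Each step moves $z_i$ by at most $5\lambda$. Hence $|z_i-z_i^r|\le2/C$ for $0\le t-t_{1,i}\le1/(5C\lambda)$, and Lemma C.2 gives Part 1. ∎

## F Counterexamples

*Proof of Lemma 4.3.* We use the following $\varepsilon$-net bound of Blumer et al. (1989). Consider a suitably measurable class of sets of VC dimension at most $k$, and $q\ge\max\{k,8/\alpha\}$ independent samples from a distribution. The probability that the samples miss some member of measure greater than $\alpha$ is at most $2(2eq/k)^k2^{-\alpha q/2}$.

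Fix $B$ and condition on the $\zeta_i$ with $i\in B$. For admissible $v$, consider the sets
$$\{x:\langle v,x\rangle\ge\|v\|,\ \langle u',x\rangle\ge0\}.$$
They are affine halfspaces in at most $|B|+1$ coordinates, intersected with a fixed set. So their VC dimension is at most $\lfloor c_2p\rfloor+2$.

By the angle condition, each has Gaussian measure greater than $\alpha:=\mathbb P(1\le G\le2)\,\mathbb P(G\ge2)$, where $G\sim\mathcal N(0,1)$. Apply the bound to the remaining $q\ge p/2$ vectors and sum over $B$. The failure probability is at most
$$\exp\big(O(c_2\log(1/c_2))\,p+O(\log p)\big)\,2^{-\alpha p/4}.$$
This is at most $e^{-c_2p}$ for small $c_2$ and large $p$. ∎

Below we condition on the labels and put $P=\{i\in S_f:y_i=-1\}$, so that $|P|\ge n/4$.

### F.1 Proof of Theorem 3.5

Apply Lemma 4.3 to $(\xi_i)_{i\in P}$ with $u=\mu_f$ and $u'=0$. Its failure probability is at most $\delta$, because $n\ge C\log(1/\delta)$.

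Let $\tau'$ be $K\theta/(\epsilon\phi)$ rounded up to a multiple of $\lambda$. Since $\theta\ge\phi$, we have $\tau'\ge2\tau_*$ for large $K$. Let $B$ be the set of $i\in P$ for which $b_{1,i}$ is active at some ascent time up to $\tau'$. We show that $|B|>c_2|P|$.

By (4.1), the displacement of $w_{+1,1}$ during this time equals
$$v-\frac1d\sum_{k\in S_f\setminus P}\rho_k\xi_k,\qquad\text{where } v=\frac1d\Big(-\Gamma\mu_f+\sum_{k\in B}\rho_k\xi_k\Big)$$
and $\Gamma,\rho_k\ge0$. We need three estimates.

1. *The vector $v$ is long.* By (E.4), $\Gamma\ge n\tau'/80$. By Lemma C.1(2), the projection of $\mu_f$ on the span of the noise vectors has squared norm $O(N\log(N/\delta)/d)\|\mu_f\|^2\le\|\mu_f\|^2/2$. Hence $\|v\|\ge\Gamma\|\mu_f\|/(2d)\ge\phi\tau'/160$.
2. *The other coefficients are bounded.* For $k\in S_f\setminus P$, the coefficient $\rho_k$ grows only while $a_{1,k}\ge0$, by at most $\lambda$ per step. At all times up to $\tau'$, $a_{1,k}\le O(1/\epsilon)-\nu_k\rho_k+\theta\tau'$. So $\rho_k=O(1/\epsilon+\theta\tau')$.
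3. *Training leaves $b_{1,i}\ge-O(\theta/\epsilon)$.* Its starting value is at least $-\theta/C$. A step from an active value leaves it above $-2h$. While inactive it has speed at most $\theta$.

For $i\in P\setminus B$, at time $\tau'$ we therefore have
$$0>b_{1,i}\ge\langle v,\xi_i\rangle-O(\theta/\epsilon+\theta^2\tau').$$
The error is $O(\phi\tau'/K)$, which is less than $\|v\|$ for large $K$. So $\langle v,\xi_i\rangle<\|v\|$ for every $i\in P\setminus B$. Lemma 4.3 forces $|B|>c_2|P|\ge c_2n/4$.

For $i\in B$, the preactivation $b_{1,i}$ stays active, and after $\tau'$ it rises at speed at least $1/20$. From time $\tau'+40m$ onward it is at least $2m$, and (E.4) gives $z_i\le-1$. By (E.3) and Lemma C.2, the divergence is then at least $c_0:=c_2/200$. ∎

### F.2 Proof of Proposition 3.7

We find two groups of examples whose margins cross zero at well-separated times. Asymptotic notation now refers to $d\to\infty$, uniformly on the event of Lemma C.1, and may depend on $n$ and $\epsilon$. Appendix E applies, and $h,\lambda=O(1/d)$.

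Since $\sigma_0=0$, filters of the same sign coincide, so we drop the index $s$. Signal preactivations are $o(1)$ over bounded times. Take $\epsilon$ small enough that $\tau_{\rm end}=hT\ge22$. Put
$$U=\sum_{k\in S:\,y_k=1}\xi_k,\qquad U_f=\sum_{k\in S_f:\,y_k=1}\xi_k,\qquad Z(\tau)=\Phi^{-1}(3+\tau).$$

*Training.* Throughout descent, $a_k\ge0$ and $b_k\le h\theta$. So $z_k=a_k+o(1)$ and $\Delta\Phi(a_k)=h(1+o(1))$. Both $a_k$ and the accumulated coefficient $\sum hg_k$ therefore equal $Z(\tau)+o(1)$.

For $y_k=-1$, let $-r_k$ be the coefficient of $\xi_k/d$ in $w_{+1}$. The number $r_k\ge0$ grows only while $b_k\ge0$, and $b_k\le-\nu_kr_k+\theta\tau$. So $r_k=O(d^{-1/2})$. For $i\in P$ this yields
$$b_i=-\nu_ir_i+Z(\tau)\langle U,\xi_i\rangle/d+o(d^{-1/2}).$$
Two consequences hold at the end of training.

- (a) If $\langle U,\xi_i\rangle\le-\|U\|$, then $b_i\le-n^{3/2}/(3\sqrt d)$. This uses $Z(\tau_{\rm end})\ge1$ and $\|U\|^2\ge(1-o(1))n^3d/4$.
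- (b) If $\langle U,\xi_i\rangle\ge0$, then $b_i\ge-o(d^{-1/2})$. To see this, apply the formula at the last step at which $r_i$ grew, and use that $Z$ is increasing.

*Slow examples.* Given $U$, the events in (a) are independent over $i\in P$, and each has probability above $0.15$. With probability tending to one as $n$ grows, at least $n/40$ examples satisfy (a).

During ascent an inactive $b_i$ has speed at most $K_0n\sqrt{\log(Nm/\delta)/d}$. For large $n$, these examples thus keep $b_i<0$ up to time $\tau_{\rm end}$. Hence $\Phi(a_i)=3+\tau_{\rm end}-\tau+o(1)$ while $a_i\ge0$. Since $\Phi(1)<6$, they have $z_i\ge1$ up to time $\tau_{\rm end}-3$.

*Fast examples.* Choose a multiple $\tau_0$ of $\lambda$ that tends to zero slowly enough for the error in (b) to be $o(\tau_0d^{-1/2})$. Let $B$ be the set of $i\in P$ with $b_i$ active by ascent time $\tau_0$.

Up to that time, all $a_k>0$ and $g_k=g_*+o(1)$ on $S_f$, where $g_*=g(Z(\tau_{\rm end}))$. So the displacement of $w_{+1}$ is
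$$v=\frac1d\Big(-\tau_0g_*U_f+\sum_{k\in B}\rho_k\xi_k\Big)$$
plus a vector whose inner product with each $\xi_i$, $i\in P\setminus B$, is $o(\tau_0d^{-1/2})$.

The Gram matrix of the vectors $\xi_k/\sqrt d$ tends to the identity. Hence $\|v\|=\Omega(\tau_0d^{-1/2})$, and the cosine between $v$ and $U$ is at least $-2/n-o(1)\ge-1/2$.

By (b), every $i\in P\setminus B$ with $\langle U,\xi_i\rangle\ge0$ satisfies $\langle v,\xi_i\rangle<\|v\|$. Apply Lemma 4.3 with $(u,u')=(U_f,U)$, a pair independent of $(\xi_i)_{i\in P}$. It gives $|B|\ge c_2n/4$.

Let $i\in B$. After time $\tau_0$, and while $a_i\ge0$, we have $z_i=a_i-b_i+o(1)$, and $\Phi(a_i-b_i)$ falls at speed $2+o(1)$. So by time $\tau_{\rm end}/2+1$, either $a_i<0$ or $a_i-b_i\le0$ has occurred. In both cases $z_i\le o(1)$.

From then on $g_i\ge1/3$, so $b_i$ rises at speed at least $1/6$. The remaining terms of (4.2) rise by at most $\lambda$ in total. Thus $z_i\le-1$ from time $\tau_{\rm end}/2+8$ onward.

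*Conclusion.* Since $\tau_{\rm end}/2+8\le\tau_{\rm end}-3$, at every iteration a fraction at least $\min\{1/40,c_2/4\}$ of $S_f$ has $|z_i|\ge1$. Now apply (E.3) and Lemma C.2. The total failure probability is $\delta$ plus a term exponentially small in $n$, hence at most $0.2$. ∎
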